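# Fit and Filter: The Optimal Approximation Ratio for Polynomial-Time LLM Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distilled language model usually cannot represent the policy it is meant to learn. We determine how close a polynomial-time algorithm can come to the best student in an autoregressive linear-softmax class. For horizon $H$, logits bounded by $L$, and any vocabulary, our algorithm Fit and Filter loses $O(L^2H^{3/2})$ times as much KL-regularized return as the best student, plus calibration and sampling error. It uses only teacher samples. Improving this ratio by more than a polylogarithmic factor is NP-hard, even when the optimal policy is given explicitly. The upper bound follows from a squared-Hellinger guarantee with ratio $O(L\sqrt H)$, which is optimal up to a constant; a square-root ratio was previously known for binary tokens. Finally, assuming that noisy sparse parities are hard, every polynomial-time learner has Hellinger ratio $H^{\Omega(1)}$, whatever model it outputs.

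## 1 Introduction

Large language models (LLMs) are expensive to serve, so their behavior is often transferred to smaller models by distillation (Hinton et al., 2015; Gu et al., 2024; Agarwal et al., 2024). The student has less capacity than its teacher by design. A theory of distillation must therefore allow the student to be misspecified.

Without misspecification, maximum likelihood learns an autoregressive model with no amplification of error along the answer (Foster et al., 2024). With it, next-token prediction can multiply the best achievable squared Hellinger error by the answer length $H$ (Rohatgi et al., 2025). For binary tokens, Jiang et al. (2026) reduced this factor to $\sqrt H$ and proved it optimal among efficient learners that return a member of the class.

Post-training has a different objective, the KL-regularized return, which amounts to reverse KL divergence from the optimal policy. Hu, Zhang and Simchi-Levi (2026) showed that a biased teacher can be calibrated with source rewards alone, after which the student converges to the best member of its class on the target prompts. Their student update relies on uniform random search, and their bound contains a constant exponential in the student dimension. This leaves the following question.

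> *How close to the best student can distillation come in polynomial time?*

**Our contribution.** Let $L$ bound the student's logits. The optimal polynomial-time approximation ratio for the regularized return is $L^2H^{3/2}$, up to a factor $\log^{3/2}(LH)$. Our algorithm attains it for every vocabulary by alternating maximum likelihood with a convex test that removes one teacher rollout. The matching lower bound holds for algorithms that know the teacher completely. Teacher logits, on-policy rollouts and target rewards therefore cannot improve the worst-case ratio beyond that logarithmic factor.

| Loss and output | Earlier work | This paper |
|---|---|---|
| Regularized return, student in the class | Ratio $1$, with a constant exponential in the dimension (Hu et al.) | $\widetilde\Theta(L^2H^{3/2})$ in polynomial time |
| Squared Hellinger, student in the class | $\widetilde O(H)$ (Rohatgi et al.); $\Theta(\sqrt H)$ for binary tokens (Jiang et al.) | $\Theta(L\sqrt H)$ for arbitrary vocabularies |
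| Squared Hellinger, arbitrary output | $e^{(\log H)^{1-\Omega(1)}}$ is impossible (Rohatgi et al.) | $H^{o(1)}$ is impossible |

The lower bounds are conditional; Section 5 states our assumptions.

**Paper structure.** Section 2 gives the model, Section 3 the algorithm, Section 4 its guarantees, and Section 5 the lower bounds. Section 6 lists what remains open. Appendix A discusses related work, and the other appendices contain the proofs.

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\mathsf h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. The function $\mathsf h$ is a metric, and $\mathrm{TV}^2\le\mathsf h^2\le\min\{2,\mathrm{KL}\}$. For symmetric matrices, $\langle M,F\rangle=\operatorname{tr}(MF)$. The letters $c,C$ denote positive absolute constants.

## 2 Model setup

A prompt $x$ is drawn uniformly from a finite target set, which may be exponentially large. At the prefix $s_t=(x,a_{1:t-1})$, a policy draws $a_t$ from a known nonempty set of legal tokens in a finite vocabulary $\mathcal A$. Early termination is represented by padding. A rollout is $z=(x,a_{1:H})$, and we identify each policy with its law on rollouts.

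The students are the policies
$$\pi_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle,\qquad\theta\in\Theta\subset\mathbb R^d,$$
normalized over legal tokens, with known features $\phi$.

**Assumption 1.** The set $\Theta$ is compact and convex, and linear functions can be maximized over it efficiently. For some $B\ge L\ge1$, all $\theta\in\Theta$ and all legal $(s,a)$ satisfy
$$\|\phi(s,a)\|_2\le1,\qquad\|\theta\|_2\le B,\qquad|\langle\theta,\phi(s,a)\rangle|\le L.$$

The teacher $p$ is an arbitrary policy from which we can sample. Put
$$\mathrm{OPT}=\min_{\theta\in\Theta}\mathsf h^2(p,\pi_\theta),\qquad \ell=L\sqrt H.$$

For a reward $R$, a positive reference policy $\pi_{\rm pre}$ and $\lambda>0$, the regularized return is $J(\pi)=\mathbb E_\pi R-\lambda\,\mathrm{KL}(\pi\|\pi_{\rm pre})$. Its unrestricted maximizer is $\pi^\star(\cdot\mid x)\propto\pi_{\rm pre}(\cdot\mid x)e^{R(x,\cdot)/\lambda}$. The Gibbs identity gives
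$$\mathrm{Reg}(\theta):=J(\pi^\star)-J(\pi_\theta)=\lambda\,\mathrm{KL}(\pi_\theta\|\pi^\star).$$
An *oracle student* $\theta^\dagger$ minimizes $\mathrm{Reg}$ over $\Theta$. Only our results about the return use the next assumption.

**Assumption 2.** For all $\theta\in\Theta$ and legal $(s,a)$, $\pi_\theta(a\mid s)\le e^{4L}\pi^\star(a\mid s)$.

This holds whenever $\pi^\star$ is a softmax policy with logits in $[-L,L]$, linear or not. In particular, the model of Hu et al. (2026) satisfies both assumptions with $L=B$.

An algorithm has *ratio* $\alpha$ for a loss if, for every $\epsilon>0$, its expected loss is at most $\alpha$ times the minimum over $\Theta$, plus $\epsilon$. Polynomial time means polynomial in the problem size and $1/\epsilon$.

**Practical relevance.** The class describes training an output layer on frozen features. Encoding tokens as bits does not reduce it to a binary linear model, because the bitwise logits become differences of log-sum-exp functions. The dependence on $L$ also matters: a confident prediction among $|\mathcal A|$ tokens requires $L$ of order at least $\log|\mathcal A|$.

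## 3 Algorithm

Define the centered feature and the token Fisher matrix by
$$\psi_\theta(s,a)=\phi(s,a)-\mathbb E_{b\sim\pi_\theta(\cdot\mid s)}\phi(s,b),\qquad F_\theta(s)=\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\psi_\theta(s,a)\psi_\theta(s,a)^\top.$$
The score and Fisher matrix of a rollout are
$$g_\theta(z)=\nabla_\theta\log\pi_\theta(z)=\sum_t\psi_\theta(s_t,a_t),\qquad F_\theta(z)=-\nabla^2_\theta\log\pi_\theta(z)=\sum_tF_\theta(s_t).$$
We measure vectors by the seminorm $\|b\|_\Theta=\max_{\theta,\theta'\in\Theta}\langle b,\theta-\theta'\rangle$. Let $\Xi$ be the Euclidean ball of radius $4H$ in $\mathbb R^d$.

> **Algorithm 1: Fit and Filter**
>
> Draw independent teacher rollouts $z_1,\dots,z_n,z'_1,\dots,z'_n$ and set $S=[n]$. For $k=0,\dots,n-1$, perform three steps.
>
> 1. *Fit.* Find $\theta_k\in\Theta$ such that $\frac1n\sum_{i\in S}\langle g_{\theta_k}(z_i),\theta-\theta_k\rangle\le\frac1n$ for all $\theta\in\Theta$. Put $g_i=g_{\theta_k}(z_i)$ and $F_i=F_{\theta_k}(z_i)$.
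> 2. *Split.* Over $(\xi_i)_{i\in S}\in\Xi^S$, minimize to accuracy $1/n$ the function
> $$\Phi(\xi)=\frac1n\sum_{i\in S}\|g_i-\xi_i\|_\Theta+4B^2\Big[\lambda_{\max}\Big(\frac1n\sum_{i\in S}(\xi_i\xi_i^\top-25F_i)\Big)\Big]_+.$$
> 3. *Filter.* Remove one $i\in S$, chosen with probability proportional to $\|g_i-\xi_i\|_\Theta$, or uniformly if all these weights vanish.
>
> *Select.* Return $\widehat\theta=\theta_k$ for an index $k$ minimizing
> $$\max_j\ \frac1n\sum_{i=1}^n\frac{\sqrt{\pi_{\theta_j}(z_i')}-\sqrt{\pi_{\theta_k}(z_i')}}{\sqrt{\pi_{\theta_j}(z_i')}+\sqrt{\pi_{\theta_k}(z_i')}}.$$

Step 1 is maximum likelihood on the retained rollouts. A few rollouts that the best student cannot explain may pull this fit far away, since each contributes $H$ terms to the gradient.

Step 2 looks for those rollouts. If the data came from $\pi_{\theta_k}$, the second moment of the scores would equal the mean Fisher matrix. The program splits each score into a part $\xi_i$ compatible with this identity and a remainder.

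Step 3 often removes a harmless rollout, because a poor fit also gives harmless rollouts nonzero remainders. We prove that, while the fit is poor, it removes a harmful one with probability at least $1/(90\ell)$. This probability determines the approximation ratio. The final step uses held-out data to choose among the fits, so $\mathrm{OPT}$ need not be known.

The running time is polynomial in $n,d,H,B,|\mathcal A|$, counting arithmetic operations and linear optimizations over $\Theta$. The log-likelihood is concave and $H$-smooth, so Frank–Wolfe meets the condition in Step 1 within $O(B^2Hn)$ iterations (Jaggi, 2013, Theorem 2). The function $\Phi$ is convex, with a polynomial Lipschitz constant on a product of balls, so projected subgradient descent solves Step 2.

## 4 Theoretical guarantee

Our first guarantee makes no assumption about the teacher.

**Theorem 1.** Under Assumption 1, for every teacher $p$ and $n\ge2$,
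$$\mathbb E\,\mathsf h^2(p,\pi_{\widehat\theta})\le C\,L\sqrt H\cdot\mathrm{OPT}+C\,\frac{d^2\log(BHn)}n.$$

Neither term depends on the vocabulary size, and the sampling term depends on the horizon only logarithmically. The next theorem gives the guarantee for the return, allowing the teacher to be biased.

**Theorem 2.** Under Assumptions 1 and 2, for every teacher $p$ and $n\ge2$,
$$\mathbb E\,\mathrm{Reg}(\widehat\theta)\le C\,L^2H^{3/2}\big(\mathrm{Reg}(\theta^\dagger)+\lambda\,\mathsf h^2(p,\pi^\star)\big)+C\lambda LH\,\frac{d^2\log(BHn)}n.$$

**Source-only calibration.** The bias term can be removed without target rewards. In the model of Hu et al. (2026), $\Theta$ is the ball of radius $B$, and $\pi^\star=p_{w^\star}$ belongs to a second linear-softmax family $\{p_w\}$, with feature norms at most one and parameter norms at most $B$. Under their realizability and source-identification assumptions, their calibration step uses $T$ source reward queries to produce $w_T$ with
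$$\mathbb E\|w_T-w^\star\|_2^2\le\frac4{\gamma^2(T+2)},\tag{1}$$
where $\gamma>0$ is their identification constant. The student may be held fixed during this stage.

**Corollary 3.** In that model, Algorithm 1 with teacher $p_{w_T}$ satisfies
$$\mathbb E\,\mathrm{Reg}(\widehat\theta)\le CB^2H^{3/2}\Big(\mathrm{Reg}(\theta^\dagger)+\frac{\lambda H}{\gamma^2T}\Big)+C\lambda BH\,\frac{d^2\log(BHn)}n.$$

This bound requires neither a unique oracle student nor a Łojasiewicz constant. In exchange, it multiplies the oracle's regret by $B^2H^{3/2}$. We next show that some such factor is necessary.

## 5 A Separation between Efficient Distillation and the Oracle Student

The first result matches Theorems 1 and 2 in both $L$ and $H$.

**Theorem 4.** There are absolute constants $c,C_0>0$ with the following property. Fix integers $L,H\ge1$. Consider instances with binary tokens, $\Theta=[0,L]^d$, explicitly given features, and an explicitly given teacher $p=\pi^\star$, satisfying Assumptions 1 and 2. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm with output in $\Theta$ has

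**(a)** ratio $c\,L^2H^{3/2}/\log^{3/2}(LH)$ for $\mathrm{Reg}$, if $H\ge C_0\log(2LH)$; or

**(b)** ratio $c\,L\sqrt H$ for squared Hellinger distance, if $L\sqrt H\ge C_0$.

The dependence on $H$ in part (b) is due to Jiang et al. (2026). Part (a) uses a teacher that runs a sequential test on the student's tokens. A large logit error triggers the test quickly, and the teacher then continues in a way that this student matches. A small error triggers it later and leads to a long, costly continuation. An efficient algorithm cannot tell whether a few large errors would avoid many small ones.

Theorem 4 uses a box. For a Euclidean ball, a simpler construction shows that exponential time is needed to approach the oracle student.

**Proposition 5.** Let $\Theta$ be the unit ball, $H=d^3$ and $\lambda=1/H$, and let $\pi^\star$ be known. Assume that randomized algorithms for 3-SAT on $d$ variables need time $2^{\Omega(d)}$. Then guaranteeing $\mathbb E[\mathrm{Reg}(\widehat\theta)-\mathrm{Reg}(\theta^\dagger)]\le1/20$ needs time $2^{\Omega(d)}$.

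A learner might try to escape these bounds by returning a larger model. We show that polynomial amplification remains, under the following form of the sparse-parity conjecture. See Valiant (2015) for algorithms for this problem.

**Assumption 3.** There is $a_0\in(0,1]$ such that the following holds for every sufficiently large fixed $k$ and every fixed $\eta\in(0,1/2)$. Let $I$ be a random $k$-subset of $[N]$, and let $x$ be uniform on $\{\pm1\}^N$. No algorithm running in time $O(N^{a_0k})$ distinguishes, with constant advantage, examples labeled $\prod_{i\in I}x_i$ and flipped with probability $\eta$ from examples with independent uniform labels.

**Theorem 6.** Under Assumption 3, for every $\nu\ge1$ there is $\delta>0$ such that, for all sufficiently large $H$, no learner running in time $(dH/\epsilon)^\nu$ has ratio $H^\delta$ for squared Hellinger distance. This holds with binary tokens, $L=1$ and $B=\sqrt d$. The learner may query the teacher's next-token law at every prefix of its sampled prompts, and may output any sampler that runs within the same time bound.

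## 6 Discussion

Convex student classes with bounded logits have optimal polynomial-time ratios $\Theta(L\sqrt H)$ for squared Hellinger distance and $\widetilde\Theta(L^2H^{3/2})$ for the regularized return. One algorithm attains both from teacher samples.

Several questions remain open.

- For learners with arbitrary output, the exponent in Theorem 6 decreases with the running-time exponent. We do not know whether such learners can beat $\sqrt H$ by a polynomial factor.
- We prove tightness for boxes. A Euclidean ball of constant radius might admit a better ratio.
- Our sampling term has $d^2$, whereas $d$ suffices without computational constraints.
- Corollary 3 inherits the constant $\gamma$, which is exponentially small in $B$ and $1/\lambda$.

## Appendix A. Related Work

**Misspecified autoregressive learning.** Rohatgi et al. (2025) posed the computational problem for Hellinger distance. They obtained a constant ratio without a time limit, a ratio $\widetilde O(H)$ by next-token prediction, and a subpolynomial lower bound from noisy parities. The closest result to Theorem 1 is that of Jiang et al. (2026), who obtain $O(\min\{d,\sqrt H\})$ for binary linear models and prove that $o(\sqrt H)$ is hard for proper learners. The exponent $1/2$ is theirs. Theorems 1 and 4(b) cover arbitrary vocabularies and determine the dependence on $L$. Forward KL behaves differently: maximum likelihood has a constant ratio (Xu et al., 2026).

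**Reverse-KL distillation.** The oracle benchmark and calibration bound (1) come from Hu et al. (2026). For finite classes and without a time limit, Liu et al. (2026) show that the best ratio at the minimax estimation rate is the order of the trajectory log-likelihood-ratio bound, which is $LH$ here. They also use the classical conversion from Hellinger distance to KL that appears in our proof of Theorem 2. For binary tokens, this conversion and the algorithm of Jiang et al. already give the exponent $3/2$ as an upper bound. Theorem 4(a) shows that the statistical factor $LH$ and the computational factor $L\sqrt H$ must be paid together.

**Robust statistics.** Filtering was developed by Diakonikolas et al. (2016), and alternating fitting with gradient filtering is the design of Sever (Diakonikolas et al., 2019). Comparing observed and model-implied covariances is central to learning from untrusted batches (Qiao and Valiant, 2018; Jain and Orlitsky, 2020; Chen et al., 2020) and to White's (1982) information-matrix test. Our additions are the split in Step 2 and Lemma 11, which need no distributional condition on the features. That lemma is an infimal-convolution inequality in the spirit of Maurey (1991). The selection rule is the $\rho$-estimator of Baraud and Birgé (2018). The proof of Theorem 6 uses Daniely's (2016) idea of interpolating parity near the middle Hamming weight.

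## Appendix B. Mathematical Tools

The first two tools are standard; Appendix D includes short proofs.

**Lemma 7.** Let $P,Q$ be distributions on a finite set with $Q>0$, and let $G=\{P\le4Q\}$. Then
$$P(G^c)\le4\,\mathsf h^2(P,Q),\qquad\sum\frac{(P\mathbf 1_G-Q)^2}Q\le9\,\mathsf h^2(P,Q).$$
If $P\le e^VQ$, then $\mathrm{KL}(P\|Q)\le(9+4V)\,\mathsf h^2(P,Q)$.

**Lemma 8.** Conditional on $\theta_0,\dots,\theta_{n-1}$, the selection step satisfies
$$\mathbb E\,\mathsf h^2(p,\pi_{\widehat\theta})\le66\min_k\mathsf h^2(p,\pi_{\theta_k})+\frac{512\log n}n.$$

**Lemma 9** (Dinur et al., 2005). For fixed $k\ge3$ and $\delta>0$, it is NP-hard to distinguish $k$-uniform hypergraphs on $N$ vertices that have a vertex cover of size at most $(\frac1{k-1}+\delta)N$ from those in which every cover has size at least $(1-\delta)N$.

## Appendix C. Proofs in Section 4

We state four lemmas and then combine them. Let $\theta^\circ$ attain $\mathrm{OPT}$, write $\pi^\circ=\pi_{\theta^\circ}$, and define
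$$Z_\theta(z)=\log\frac{\pi_\theta(z)}{\pi^\circ(z)},\qquad\kappa_\theta(z)=\sum_t\mathrm{KL}\big(\pi_\theta(\cdot\mid s_t)\,\|\,\pi^\circ(\cdot\mid s_t)\big).$$
For $v\in\Theta-\Theta$, Assumption 1 gives $|\langle v,\phi\rangle|\le2L$. Hence
$$\|\psi_\theta\|_\Theta\le4L,\qquad\|g_\theta(z)\|_\Theta\le4LH\le4\ell^2,\qquad v^\top F_\theta(z)v\le4\ell^2.\tag{2}$$

The first lemma expresses the score and curvature through the misfit $\kappa_\theta$.

**Lemma 10.** For $u=\theta-\theta^\circ$ and every rollout,
$$\langle g_\theta,u\rangle=Z_\theta-\kappa_\theta,\qquad u^\top F_\theta u\le6L\,\kappa_\theta.$$

Let $\mathcal M=\{M\succeq0:\operatorname{tr}M\le4B^2\}$, and define
$$\tau_M(g)=\min_{\xi\in\Xi}\{\|g-\xi\|_\Theta+\xi^\top M\xi\},\qquad f_{\theta,M}=\frac{\tau_M(g_\theta)-25\langle M,F_\theta\rangle}{44\ell}-\kappa_\theta.$$
These functions arise in the dual of Step 2. The next lemma is the main inequality.

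**Lemma 11.** For all $\theta\in\Theta$ and $M\in\mathcal M$, $\ \mathbb E_{\pi^\circ}\exp(f_{\theta,M})\le1$.

Call an index $i$ *good* if $p(z_i)\le4\pi^\circ(z_i)$, and *bad* otherwise. Let $\beta$ be the fraction of bad indices in $[n]$. Lemma 7 gives $\mathbb E\beta\le4\,\mathrm{OPT}$. Write $S_{\rm g},S_{\rm b}$ for the good and bad parts of a set $S$. For a sufficiently large absolute constant $C_1$, put
$$\zeta=\frac{C_1d^2\log(BHn)}n\ge\frac1n,\qquad e_k=18\,\mathrm{OPT}+\frac{3k}n+\zeta.$$
The following bounds hold for every retained set, so they apply to the sets chosen by the filter.

**Lemma 12.** With probability at least $1-1/n$, simultaneously for all $\theta\in\Theta$, $M\in\mathcal M$, $k$, and $S\subseteq[n]$ with $|S|=n-k$,
$$\frac1n\sum_{i\in S_{\rm g}}Z_\theta(z_i)\le e_k-\frac12\mathsf h^2(\pi_\theta,\pi^\circ),\qquad\frac1n\sum_{i\in S_{\rm g}}f_{\theta,M}(z_i)\le e_k.$$

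**Lemma 13.** On the event of Lemma 12, suppose that round $k$ satisfies
$$\mathsf h^2(\pi_{\theta_k},\pi^\circ)\ge8e_k+4000\,\ell\beta.\tag{3}$$
Then Step 3 removes a bad index with conditional probability at least $1/(90\ell)$.

**Proof of Theorem 1.** Condition on a sample $z_1,\dots,z_n$ in the event of Lemma 12. Let $k_*$ be the first round in which (3) fails. It exists because $8e_{n-1}>2$.

At most $n\beta$ bad indices can be removed. By Lemma 13,
$$n\beta\ge\sum_k\frac{\Pr(k<k_*)}{90\ell}=\frac{\mathbb Ek_*}{90\ell}.$$
The failure of (3) at $k_*$ therefore gives
$$\mathbb E\,\mathsf h^2(\pi_{\theta_{k_*}},\pi^\circ)\le144\,\mathrm{OPT}+8\zeta+6160\,\ell\beta.$$
Average over the sample, using $\mathbb E\beta\le4\,\mathrm{OPT}$. The exceptional event contributes at most $2/n$, so
$$\mathbb E\min_k\mathsf h^2(\pi_{\theta_k},\pi^\circ)\le C(\ell\,\mathrm{OPT}+\zeta).$$
The triangle inequality and Lemma 8 finish the proof. ∎

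**Proof of Theorem 2.** Assumption 2 gives $\pi_\theta(z)\le e^{4LH}\pi^\star(z)$. By Lemma 7,
$$\mathrm{Reg}(\widehat\theta)\le25\lambda LH\,\mathsf h^2(\pi_{\widehat\theta},\pi^\star)\le50\lambda LH\big(\mathsf h^2(\pi_{\widehat\theta},p)+\mathsf h^2(p,\pi^\star)\big).$$
Also $\mathrm{OPT}\le2\mathsf h^2(p,\pi^\star)+2\,\mathrm{Reg}(\theta^\dagger)/\lambda$. Apply Theorem 1. ∎

**Proof of Corollary 3.** Each token log-partition function of the family $\{p_w\}$ has Hessian at most the identity. The chain rule gives
$$\mathsf h^2(p_{w_T},\pi^\star)\le\mathrm{KL}(p_{w_T}\|\pi^\star)\le\tfrac H2\|w_T-w^\star\|_2^2.$$
Apply Theorem 2 conditionally on $w_T$, with $L=B$, and then use (1). ∎

## Appendix D. Proofs of the Supporting Lemmas

**Proof of Lemma 7.** Write $\Delta=(\sqrt P-\sqrt Q)^2$. On $G$,
$$(P-Q)^2/Q=\Delta(\sqrt P+\sqrt Q)^2/Q\le9\Delta.$$
Off $G$, we have $P\le4\Delta$ and $Q\le\Delta$. Summing proves the first two claims. The summand $P\log(P/Q)-P+Q$ is at most $(P-Q)^2/Q$ on $G$ and at most $VP$ off $G$. This proves the third. ∎

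**Proof of Lemma 8.** For positive laws $q,q'$, put
$$T=\frac{\sqrt{q'}-\sqrt q}{\sqrt{q'}+\sqrt q},\qquad s=\frac{\sqrt q+\sqrt{q'}}2,$$
and let $a=\mathsf h^2(p,q)$, $a'=\mathsf h^2(p,q')$, $D=\mathsf h^2(q,q')$. We have $\sum s^2T=0$ and $\sum(\sqrt p-s)^2=(a+a')/2-D/4$. Expanding $p$ around $s^2$ and using $|T|\le1$ gives
$$\mathbb E_pT=\sum(\sqrt p-s)^2T+\frac{a-a'}2\le a-\frac D4,$$
$$\mathbb E_pT^2\le2\sum(\sqrt p-s)^2+2\sum s^2T^2=a+a'\le3a+2D.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that $\log\mathbb E_pe^{T/16}\le(2a-D/8)/16$.

Now let $q$ be the best candidate, let $D_j=\mathsf h^2(q,\pi_{\theta_j})$, and write $\overline T$ for the held-out average of $T$. Define
$$Y=\max_j\{\overline T(q,\pi_{\theta_j})-2a+D_j/8\}.$$
Then $\mathbb Ee^{nY/16}\le n$, so $\mathbb EY\le16\log(n)/n$. For the selected index $k$, antisymmetry and the selection rule give
$$D_k/8-2a-Y\le\overline T(\pi_{\theta_k},q)\le\max_j\overline T(q,\pi_{\theta_j})\le2a+Y.$$
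Thus $\mathsf h^2(p,\pi_{\theta_k})\le2a+2D_k\le66a+32Y$. ∎

**Proof of Lemma 10.** Fix a prefix $s$ and let $r(a)=\log[\pi_\theta(a\mid s)/\pi^\circ(a\mid s)]$. Then $r\le4L$, and $r$ differs from $\langle\phi(s,\cdot),u\rangle$ by a constant. Taking expectations under $\pi_\theta(\cdot\mid s)$, we have $\langle\psi_\theta(s,a),u\rangle=r(a)-\mathbb Er$, and $\mathbb Er$ is the token KL. Summing over the rollout proves the identity.

For $y\le V$ and $V\ge0$, one has $e^{-y}-1+y\ge y^2/(2+V)$. For $y\le0$ this follows from the Taylor series. For $y\ge0$ it follows from $(2+y)e^{-y}\ge2-y$. Since $\mathbb Ee^{-r}=1$,
$$u^\top F_\theta(s)u\le\mathbb Er^2\le(2+4L)\,\mathbb E[e^{-r}-1+r]\le6L\,\mathbb Er.$$
Sum over the rollout again. ∎

**Proof of Lemma 11.** Let $\mu$ be any positive law on rollouts, with any prompt marginal. Write $\mu_t=\mu(\cdot\mid s_t)$, $q_t=\pi_\theta(\cdot\mid s_t)$ and $\psi_t=\psi_\theta(s_t,\cdot)$. Define
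$$\chi_t(a)=\mathbf 1\{\mu_t(a)\le4q_t(a)\},\qquad m_t=\sum_a\mu_t(a)\chi_t(a)\psi_t(a),\qquad U^2=\sum_t\mathsf h^2(\mu_t,q_t).$$
Decompose the score as $g_\theta=N+A+E$, where
$$N=\sum_t\big(\chi_t(a_t)\psi_t(a_t)-m_t\big),\qquad A=\sum_tm_t,\qquad E=\sum_t(1-\chi_t(a_t))\psi_t(a_t).$$

*The martingale part.* Under $\mu$, the summands of $N$ are martingale differences. Because $\mu_t\chi_t\le4q_t$, every vector $v$ satisfies
$$\mathbb E_\mu\langle N,v\rangle^2\le4\,\mathbb E_\mu v^\top F_\theta v.$$

*The drift.* Since $\sum_aq_t(a)\psi_t(a)=0$, we can write $m_t=\sum_a(\mu_t\chi_t-q_t)(a)\,\psi_t(a)$. Cauchy–Schwarz and Lemma 7 give $|\langle m_t,v\rangle|\le3\,\mathsf h(\mu_t,q_t)\sqrt{v^\top F_\theta(s_t)v}$. A second application of Cauchy–Schwarz, followed by (2), gives on every rollout
$$|\langle A,v\rangle|\le3U\sqrt{v^\top F_\theta v},\qquad\|A\|_\Theta\le6\ell U.$$

*The exceptional tokens.* Lemma 7 and (2) give $\mathbb E_\mu\|E\|_\Theta\le16L\,\mathbb E_\mu U^2$.

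Set $\xi=N+A\,\mathbf 1\{U\le1\}$. Since $\|\psi_t\|_2\le2$, both $N$ and $N+A$ have norm at most $4H$, so $\xi\in\Xi$. Minkowski's inequality gives
$$\mathbb E_\mu\xi\xi^\top\preceq(2+3)^2\,\mathbb E_\mu F_\theta.$$
The remainder contains the drift only when $U>1$, and then $U\le U^2$. Hence
$$\mathbb E_\mu\|g_\theta-\xi\|_\Theta\le(6\ell+16L)\,\mathbb E_\mu U^2\le22\ell\,\mathbb E_\mu U^2.$$
Using this $\xi$ in the definition of $\tau_M$, we obtain
$$\mathbb E_\mu[\tau_M(g_\theta)-25\langle M,F_\theta\rangle]\le22\ell\,\mathbb E_\mu U^2.$$

The triangle inequality at each prefix and the KL chain rule give $\mathbb E_\mu U^2\le2\,\mathrm{KL}(\mu\|\pi^\circ)+2\,\mathbb E_\mu\kappa_\theta$. Therefore $\mathbb E_\mu f_{\theta,M}\le\mathrm{KL}(\mu\|\pi^\circ)$. Choosing $\mu\propto\pi^\circ e^{f_{\theta,M}}$ yields
$$\log\mathbb E_{\pi^\circ}e^{f_{\theta,M}}=\mathbb E_\mu f_{\theta,M}-\mathrm{KL}(\mu\|\pi^\circ)\le0.\qquad∎$$

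**Proof of Lemma 12.** First fix any function $f$ with $\mathbb E_{\pi^\circ}e^f\le1$. Put $W=e^{f/2}$, $V_f=\mathbb E_{\pi^\circ}(W-1)^2$ and $G=\{p\le4\pi^\circ\}$. Then $\mathbb E_{\pi^\circ}(W-1)\le-V_f/2$. Lemma 7 and Cauchy–Schwarz give
$$\mathbb E_p[\mathbf 1_G(W-1)]\le-V_f/2+3\sqrt{\mathrm{OPT}\cdot V_f}\le9\,\mathrm{OPT}-V_f/4.$$
The variable $X=\mathbf 1_G\log\frac{1+W}2$ therefore satisfies $\log\mathbb E_pe^X\le\frac92\mathrm{OPT}-V_f/8$. By Markov's inequality, with probability at least $1-e^{-r}$,
$$\frac1n\sum_{i=1}^nX(z_i)\le\frac92\mathrm{OPT}-\frac{V_f}8+\frac rn.$$
We have $X\ge f/4$ on $G$, $X=0$ off $G$, and $X\ge-\log2$ everywhere. On the same event, every $S$ of size $n-k$ thus satisfies
$$\frac1n\sum_{i\in S_{\rm g}}f(z_i)\le18\,\mathrm{OPT}-\frac{V_f}2+\frac{4r+3k}n.\tag{4}$$
This applies to $Z_\theta$, for which $V_f=\mathsf h^2(\pi_\theta,\pi^\circ)$. By Lemma 11, it also applies to $f_{\theta,M}$.

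It remains to make (4) uniform in $(\theta,M)$. Unit-bounded features give the following Lipschitz constants.

- In $\theta$, they are $2H$ for $Z_\theta$ and $\mathsf h^2(\pi_\theta,\pi^\circ)$, $H$ for $g_\theta$, and $2H$ for $F_\theta$ in operator norm.
- Lemma 10 gives $\nabla\kappa_\theta=F_\theta(\theta-\theta^\circ)$, so the constant for $\kappa_\theta$ is $2BH$.
- The function $\tau_M(g)$ has constant $2B$ in $g$ and $16H^2$ in $M$, using the Frobenius norm. Also $\|F_\theta\|_{\rm F}\le H$.

Thus all functions involved are $CB^2H^2$-Lipschitz. A net of $\Theta\times\mathcal M$ with log-cardinality $O(d^2\log(BHn))$ approximates them uniformly to within $1/n$. A union bound in (4) over this net proves the lemma. ∎

**Proof of Lemma 13.** Write $\theta=\theta_k$, $u=\theta-\theta^\circ$, $D=\mathsf h^2(\pi_\theta,\pi^\circ)$, and
$$K=\frac1n\sum_{i\in S_{\rm g}}\kappa_\theta(z_i),\qquad Q=K+\frac D4>0.$$
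Condition (3) gives $e_k+1/n\le D/4$ and $\ell\beta\le Q/1000$.

*Bad rollouts sustain the error.* Step 1, tested at $\theta^\circ$, gives $\frac1n\sum_S\langle g_i,u\rangle\ge-1/n$. By Lemmas 10 and 12, the good indices contribute at most $e_k-D/2-K$. Hence
$$\frac1n\sum_{i\in S_{\rm b}}\langle g_i,u\rangle\ge Q.\tag{5}$$

*The total remainder is small.* The objective in Step 2 equals
$$\Phi(\xi)=\max_{M\in\mathcal M}\frac1n\sum_{i\in S}\big(\|g_i-\xi_i\|_\Theta+\xi_i^\top M\xi_i-25\langle M,F_i\rangle\big).\tag{6}$$
The expression is convex in $\xi$ and affine in $M$, and both domains are compact and convex. By the minimax theorem,
$$\min_\xi\Phi=\max_{M\in\mathcal M}\frac1n\sum_{i\in S}\big(\tau_M(g_i)-25\langle M,F_i\rangle\big).$$
Lemma 12 bounds the good contribution by $44\ell(K+e_k)$. By (2), each bad summand is at most $\|g_i\|_\Theta\le4\ell^2$. The computed solution therefore satisfies
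$$\frac1n\sum_{i\in S}\|g_i-\xi_i\|_\Theta\le\Phi(\xi)\le44\ell(K+e_k)+4\ell^2\beta+\frac1n\le45\ell Q.\tag{7}$$

*Bad rollouts have a large remainder.* The matrix $uu^\top$ lies in $\mathcal M$. Substitute it in (6), and use Lemma 10 on good indices and (2) on bad ones:
$$\frac1n\sum_{i\in S}\langle\xi_i,u\rangle^2\le\Phi(\xi)+25(6LK+4\ell^2\beta)\le220\,\ell Q.$$
Cauchy–Schwarz now gives
$$\frac1n\sum_{i\in S_{\rm b}}\langle\xi_i,u\rangle\le\sqrt{220\,\ell\beta Q}\le Q/2.$$
Since $u\in\Theta-\Theta$, subtracting this from (5) yields
$$\frac1n\sum_{i\in S_{\rm b}}\|g_i-\xi_i\|_\Theta\ge Q/2.$$
Comparison with (7) proves the claim. ∎

## Appendix E. Proofs in Section 5

All constructions use tokens $a\in\{\pm1\}$ and features $\phi(s,a)=a\,v(s)$. A token with *logit* $y$ has law $\sigma_y(a)=e^{ay}/(2\cosh y)$ and mean $\tanh y$. We use the following elementary facts.

- For $0\le y\le1$, $\tanh y\ge3y/4$.
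- We have $\partial_y\mathrm{KL}(\sigma_y\|\sigma_{y'})=(y-y')\operatorname{sech}^2y$ and $\mathrm{KL}(\sigma_0\|\sigma_{y'})=\log\cosh y'$.
- We have $\mathrm{KL}(\sigma_y\|\sigma_0)\le\min\{\log2,y^2/2\}$.

A token is *idle* if $v=0$ and the teacher's logit is zero. For Theorem 4 and Proposition 5, take $R\equiv0$ and $\pi_{\rm pre}=p$, so that $\pi^\star=p$.

### Proof of Theorem 4

Take $\lambda=1$ and an integer $k\ge48$ specified below. By Lemma 9, it is NP-hard to distinguish $k$-uniform hypergraphs with a cover of size at most $2N/k$ (YES) from those whose covers all have size at least $2N/3$ (NO).

*Constraint prompts.* Write $\theta=Ly$. The vector $y\in[0,1]^d$ has a coordinate $y_i$ for each vertex, a coordinate $y_e$ for each edge, and two further coordinates $y_0,y_*$. Consider the equations
$$\sum_{i\in e}y_i-(k-1)y_e=1\quad\text{for each edge }e,\qquad\frac1N\sum_{i=1}^Ny_i+y_0=\frac2k,\qquad y_*=1.\tag{8}$$
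Divide each equation by $2k$ to write it as $\langle v,y\rangle=b$, with $\|v\|_1\le1$ and $|b|\le1$. Create a prompt whose first token has feature $v$ and teacher logit $Lb$, and whose other tokens are idle.

If the equation in (8) is violated by at least $1/48$, both divergences on this prompt are at least some $c_{L,k}>0$. Include $\lceil NLH/c_{L,k}\rceil$ copies of it. We will also add one prompt for each vertex. For fixed $L,H$, the instance has polynomial size and satisfies both assumptions with $B=L\sqrt d$.

Define the *cost* of $y$ as the sum of the relevant divergence over all prompts. It is the loss multiplied by the number of prompts.

In the YES case, the indicator of a small cover extends to an exact solution of (8). The constraint prompts then cost zero.

In the NO case, consider any $y$ of cost less than $NLH$. Every equation holds to within $1/48$, so
$$y_*\ge\frac12,\qquad\frac1N\sum_{i=1}^Ny_i\le\frac1{16},\qquad\sum_{i\in e}y_i\ge\frac12\quad\text{for each }e.$$
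The set $\{i:y_i\ge1/(2k)\}$ is therefore a cover, while at most $N/4$ vertices have $y_i>1/4$. Consequently,
$$\#\Big\{i:\frac1{2k}\le y_i\le\frac14\Big\}\ge\frac N3.\tag{9}$$

*Vertex prompts for part (a).* Put
$$\Lambda=3\log(LH),\qquad H_1=\lfloor H/2\rfloor,\qquad s_0=\sqrt{32\Lambda/H_1},\qquad k=\lfloor L/(2s_0)\rfloor.$$
For large $C_0$, we have $s_0\le1/96$ and $48\le k\le L\sqrt H$.

At vertex $i$, the first tokens have student logit $Ly_i$ and teacher logit zero. An *alarm* occurs at the first $t\le H_1$ for which $a_1+\dots+a_t\ge\sqrt{2\Lambda t}$. After an alarm, every remaining token has student logit $L(y_i/2-y_*/4)$ and teacher logit $L/4$. If no alarm occurs by time $H_1$, the remaining tokens are idle.

When $y_i=0$, Hoeffding's inequality bounds the student's alarm probability by $He^{-\Lambda}$. Suppose instead that $Ly_i\ge s$ for some $s\in(0,1]$, and that $32\Lambda/s^2\le t\le H_1$. The threshold at time $t$ is at most $st/4$, while a sum of $t$ independent tokens of logit $Ly_i$ has mean at least $3st/4$. Hence
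$$\Pr(\text{no alarm by time }t)\le e^{-s^2t/8}.\tag{10}$$

In the YES case, a cover vertex spends at most $32\Lambda+9$ tokens in the first phase in expectation, by (10) with $s=1$. Each costs at most $\log2$, and all later tokens cost zero. Any other vertex has an alarm with probability at most $He^{-\Lambda}$ and then pays at most $L$ per token. Its cost is at most $LH^2e^{-\Lambda}\le1/k$. The minimum cost is therefore at most $CN\Lambda/k$.

In the NO case, each vertex counted in (9) has $Ly_i\ge s_0$. By (10), its alarm probability is at least $1/2$. After the alarm, the student's logit is nonpositive for at least $H/2$ tokens. Each costs at least
$$\log\cosh(L/4)\ge L\log\cosh(1/4)\ge0.03L.$$
Every $y$ thus has cost at least $NLH/400$. The NO bound exceeds the YES bound by a factor of order
$$\frac{LHk}\Lambda\asymp\frac{L^2H^{3/2}}{\log^{3/2}(LH)}.$$

*Vertex prompts for part (b).* Take $k=\lfloor\ell/2\rfloor$. At vertex $i$, all $H$ tokens have student logit $Ly_i$ and teacher logit zero. The YES cost is at most $4N/k$.

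The squared affinity between $\sigma_s$ and $\sigma_0$ is $(1+\operatorname{sech}s)/2$. For $s\ge1/\sqrt H$, this is at most $1-1/(6H)$. Each vertex in (9) therefore costs at least $2(1-e^{-1/12})>1/7$. The NO cost is at least $N/21$, giving a gap of at least $k/84$.

*Conclusion.* In either part, suppose that an algorithm has ratio at most one eighth of the gap. Run it with a sufficiently small inverse-polynomial $\epsilon$. In the YES case, its expected cost is at most one quarter of the NO bound. By Markov's inequality, its cost is at most half that bound with probability at least $1/2$. In the NO case, this never happens. For fixed $H$, the cost can be evaluated to the required precision in polynomial time. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### Proof of Proposition 5

Given a 3-CNF formula on $d$ variables, use a single prompt. The answer begins with $d$ blocks of $r=\lceil4d\log(dH)\rceil$ tokens. For large $d$, these occupy at most $H/2$ positions. In block $i$, the student's logit is $\theta_i$ and the teacher's is zero. The block majorities define an assignment.

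All remaining tokens have $v=0$. Their teacher logit is zero if the assignment satisfies the formula, and one otherwise. Since $\log\cosh1>2/5$,
$$\mathrm{Reg}(\theta)\ge\tfrac15\Pr_{\pi_\theta}(\text{the assignment fails}).$$

Suppose that $b\in\{\pm1\}^d$ is satisfying, and take $\theta=b/\sqrt d$. The blocks contribute at most $r/2$ to the KL. By Hoeffding's inequality, their majorities differ from $b$ with probability at most $de^{-9r/(32d)}\le1/H$. Thus $\mathrm{Reg}(\theta^\dagger)\le(r/2+1)/H\le1/20$ for large $d$.

The stated guarantee would give $\mathbb E\,\mathrm{Reg}(\widehat\theta)\le1/10$. One rollout from the returned student would then produce a satisfying assignment with probability at least $1/2$. ∎

### Proof of Theorem 6

Set $K=\lceil(\nu+2)/a_0\rceil$. Let $r$ be the largest even integer with $4(6K)^{2r}\le\sqrt H$, and put
$$k=Kr,\qquad\eta=e^{-r/(2K)},\qquad s=\frac4{\sqrt H},\qquad\delta=\frac1{32K\log(6K)}.$$
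For large $H$, we have $r\ge\log H/(8\log(6K))$, so $\eta\le H^{-2\delta}$. These quantities stay fixed as $N\to\infty$.

*A bounded polynomial for parity.* Let $P$ be the polynomial of degree at most $r$ that equals $(-1)^j$ at the $r+1$ integers with $|j-k/2|\le r/2$. Lagrange interpolation gives
$$\max_{0\le j\le k}|P(j)|\le\frac{(2k)^r}{r!}\le(2eK)^r.$$
Define $f(x)=P(\#\{i\in I:x_i=-1\})$. By Hoeffding's inequality, $f(x)=\prod_{i\in I}x_i$ except with probability $2\eta$. The multilinear expansion of $f$ has at most $(eK)^r$ terms. Parseval's identity and Cauchy–Schwarz bound the sum of their absolute coefficients by
$$(eK)^{r/2}(2eK)^r\le(6K)^{2r}\le1/s.$$

*The distillation instance.* Prompts are uniform on $\{\pm1\}^N$. At every position, $v$ lists the $d\le(N+1)^r$ multilinear monomials of degree at most $r$ in the prompt, divided by $\sqrt d$. Take $\Theta=\{\|\theta\|_1\le\sqrt d\}$. Assumption 1 holds with $L=1$ and $B=\sqrt d$, and some student has logit $sf(x)$.

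For each prompt $x$, fix a label $b(x)$ by flipping its parity independently with probability $\eta$. The teacher generates independent tokens with logit $sb(x)$. It agrees with that student whenever $b(x)=f(x)$, so $\mathbb E\,\mathrm{OPT}\le6\eta$. Noisy-parity examples simulate all permitted access to this teacher unless a prompt repeats, which has probability $o(1)$.

*The distinguisher.* Run a learner of ratio $H^\delta$ with $\epsilon=10^{-3}$. For large $H$, its output satisfies $\mathbb E\,\mathsf h^2(p,\widehat\pi)\le2\cdot10^{-3}$, and hence $\mathbb E\,\mathrm{TV}(p,\widehat\pi)\le0.045$.

Take a fresh example $(x,b)$ and sample an answer from $\widehat\pi(\cdot\mid x)$. Accept if the token sum has sign $b$. An answer drawn from the teacher would be accepted with probability at least $1-e^{-9/2}$. On noisy parities, the test therefore accepts with probability at least $0.94-o(1)$. On independent labels, it accepts with probability at most $1/2$.

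The total time is $O(d^{\nu+2})=O(N^{a_0k})$, contradicting Assumption 3. ∎
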